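# A Sharp Testing Boundary between the Diffusion Index Model and the Approximate Envelope Regression When All Factors Are Relevant

Claude

*Autonomous unpublished manuscript*

## Abstract

Chao and Swanson (2026) show that the conditional mean of a diffusion index forecast equation is asymptotically equivalent to that of a many-predictors regression with an approximate envelope structure. This paper determines how far that equivalence can be strengthened. There are $N$ predictors and a fixed number $\kappa$ of factors. All factors are relevant and have distinct strengths of order $\lambda\to\infty$. The idiosyncratic covariance matrix is unknown and well conditioned, and no sparsity is imposed. For Gaussian data, every envelope regression is exactly a diffusion index model, but a diffusion index model can violate the envelope restriction by an amount of order $1/\lambda$. The minimax sample length for detecting a violation of size $c/\lambda$, for a small constant $c$, has order

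$$T^*=\max\Big\{\lambda\sqrt N,\ \big(N^{2\kappa+1}/\lambda^{4\kappa-2}\big)^{1/(2\kappa+2)}\Big\}.$$

This equals $N^{3/2}$ for pervasive factors and attains its minimum, $N^{2/3}$, at $\lambda=N^{1/6}$. The lower bound applies to all tests and holds for independent Gaussian observations. It is attained by a split-sample statistic that uses one extra partial least squares component. That test remains valid for centered, strongly mixing data with exponential-type tails and constant second moments.

*Keywords:* Diffusion index, envelope model, minimax testing, partial least squares, weak factors.

*JEL classification:* C12, C38, C52, C55.

# 1 Introduction

A forecaster with a large panel of predictors can relate the target variable to the panel in two ways. In the diffusion index model of Stock and Watson (2002), the target depends on a few latent factors that the predictors measure with error. In the predictor envelope model of Cook, Helland, and Su (2013), it depends on the predictors themselves, through a coefficient vector spanned by a few eigenvectors. The first model is usually estimated by principal components and the second by partial least squares (PLS).

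Chao and Swanson (2026), hereafter CS, connect the two. They introduce an approximate envelope model that permits a general idiosyncratic covariance matrix. Their Theorem 1 shows that its conditional mean differs from that of the diffusion index model by $O_p(\lambda^{-1/2})$, where $\lambda$ measures factor strength. On this basis they describe the approximate envelope model as nesting the diffusion index model. Two questions arise. Can the approximation be made exact by changing the parameters? If not, how long must a sample be before the difference can be detected?

We answer both questions in the setting of their Theorem 1, where all factors are relevant. Exact nesting holds in the opposite direction: the envelope regressions form a thin subset of the diffusion index models. The envelope structure is therefore a testable restriction, and our main result is the minimax boundary for testing it.

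The boundary is not monotone in factor strength. Strong factors make the test hard because the two models are then close. Very weak factors make it hard because a violation can be concealed by small changes in the factor parameters. The two regimes meet at $\lambda=N^{1/6}$ for every $\kappa$. Below that point the envelope dimension enters the exponent of the required sample length.

The closest earlier results are the following. Ingster, Tsybakov, and Verzelen (2010) obtain the detection rate $\sqrt N/T$ for a dense regression signal with known design covariance. The lower bound on our first branch is a version of theirs. Kong and Valiant (2018) estimate the moments underlying PLS without bias when $T\ll N$, and they use moment matching to bound the accuracy with which explained variance can be estimated. We use both ideas. Fan, Lou, and Yu (2024) and Beyhum and Striaukas (2024) take a factor regression as the null hypothesis and test it against sparse idiosyncratic effects. None of these papers treats the envelope restriction or gives the second branch of the boundary.

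The main technical step is an exact recursion for the data matrix of a factor model with random loadings. It extends the bidiagonal models of Silverstein (1985) and Dumitriu and Edelman (2002); see Bloemendal and Virág (2013) for a one-spike version, and Eldén (2004) for the relation between bidiagonalization and PLS. The recursion lets us compare two mixtures that are close to each other although both are far from pure noise.

Section 2 states the models, and Section 3 compares them at the population level. Section 4 introduces the test. Section 5 gives the lower bound, and Section 6 concludes. Proofs are in Appendices A to C. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\preceq$ for the positive semi-definite order. Order symbols applied to matrices refer to the spectral norm. Limits are taken as $N,T,\lambda\to\infty$ with $\lambda\le N$ and $\kappa$ fixed. The constants $C$ and $c$ do not depend on $(N,T,\lambda)$, and w.p.a.1 means with probability approaching one.

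# 2 The Two Forecasting Models

We observe $(X_t,y_{t+h})$ for $t=1,\dots,T$, where the horizon $h$ is fixed. The $N$ predictors follow

$$X_t=\Gamma F_t+u_t,\qquad F_t\in\mathbb R^\kappa. \tag{1}$$

The diffusion index model adds the equation

$$y_{t+h}=F_t'\varphi+\varepsilon_{t+h}, \tag{2}$$

whereas the approximate envelope regression adds

$$y_{t+h}=X_t'\beta+\varepsilon_{t+h},\qquad \beta=\Gamma(\Gamma'\Gamma)^{-1}\varphi. \tag{3}$$

**Assumption 2-1:** $F_t$, $u_t$, and $\varepsilon_{t+h}$ have mean zero and are mutually uncorrelated, with variances $I_\kappa$, $\Omega$, and $\varsigma$. Moreover, $\Gamma'\Gamma=\lambda\,\mathrm{diag}(d_1,\dots,d_\kappa)$. For a constant $M>1$:

(a) the numbers $d_g$, $|\varphi_g|$, $\varsigma$, and the eigenvalues of $\Omega$ lie in $[1/M,M]$;

(b) $|d_g-d_k|\ge1/M$ for $g\ne k$;

(c) every row of $\Gamma$ has norm at most $M$.

**Assumption 2-2:** There are positive constants $b_1,\gamma_1,\gamma_2,a_1,a_2$ such that:

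(a) $P(|Z|>s)\le\exp\{1-(s/b_1)^{\gamma_1}\}$ whenever $Z$ is $\varepsilon_t$, a component of $F_t$, or $v'u_t$ with $|v|=1$;

(b) the process $(\varepsilon_t,F_t,u_t)$ is strongly mixing, with $\alpha(m)\le a_1\exp(-a_2m^{\gamma_2})$.

Let $\mathcal D(M)$ be the set of centered Gaussian laws of $(X_t,y_{t+h})$ generated by (1) and (2) under Assumption 2-1. Define $\mathcal E(M)$ in the same way from (1) and (3).

**Remark 2.1:** After rescaling the factors, $\beta$ is the local-to-zero envelope coefficient in equation (12) of CS. Our assumptions correspond to their Assumptions (i)–(v) and their Scenario 2. We add zero means, constant second moments, and a lower bound on the eigenvalues of $\Omega$. These additions restrict the scope of our test, but they only strengthen the lower bound.

# 3 Connections between the Two Models in the Population

Let $\Sigma=E[X_tX_t']$ and $\sigma=E[X_ty_{t+h}]$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ belonging to its $N-\kappa$ smallest eigenvalues, and define

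$$\Delta=|\Pi\sigma|^2. \tag{4}$$

This quantity depends only on the law of the observables. Those eigenvalues lie in $[1/M,M]$, so $\Delta$ is within a factor $M$ of $\sigma'\Pi\Sigma^{-1}\Pi\sigma$. The latter is the reduction in mean square forecast error from using all predictors instead of the first $\kappa$ population principal components. Let $P_\Gamma$ project onto the columns of $\Gamma$.

**Theorem 1:** There are positive constants $c$, $C$, and $\lambda_0$, depending only on $\kappa$ and $M$, such that the following statements hold for $\lambda\ge\lambda_0$.

(a) $\mathcal E(M)\subset\mathcal D(2M)$.

(b) On $\mathcal E(M)$, $\Delta\le C\lambda^{-3}$. On $\mathcal D(M)$, with $\beta$ as in (3),

$$\Big|\sqrt\Delta-|(I-P_\Gamma)\Omega\beta|\Big|\le C\lambda^{-3/2},$$

and in particular $\Delta\le C/\lambda$.

(c) Every law in $\mathcal D(M)$ with $\Delta\le c\lambda^{-3}$ belongs to $\mathcal E(2M)$.

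**Remark 3.1:** (a) Up to the values of the constants, the envelope regressions are the diffusion index models with $\Delta=O(\lambda^{-3})$. By contrast, $\Delta\asymp1/\lambda$ unless $\Omega\beta$ lies almost in the loading space. Heteroskedasticity is enough to produce this. If $\kappa=\varphi=d_1=1$, the loadings are equal, and $\Omega$ is diagonal with half its entries equal to 1 and half equal to 2, then $\lambda\Delta\to1/4$.

(b) The condition on $\Omega\beta$ is a form of Kruskal's (1968) condition for ordinary and generalized least squares to agree. The forecasting value of weighting the predictors is studied by Boivin and Ng (2006).

(c) CS note after their equation (55) that rewriting (2) as a regression produces an error correlated with $X_t$. When $\Delta\asymp1/\lambda$, no reparameterization removes this correlation, even within the more general model of their Section 4. In that model, $\sqrt{\lambda'}\beta$ is a bounded combination of unit eigenvectors $\ell$ of a matrix $\Sigma_W=\Sigma+O(1)$, with eigenvalues of some order $\lambda'\to\infty$. Weyl's inequality forces $\lambda'\asymp\lambda$. Since $\Pi\Sigma_W=O(1)$, we get $\Pi\ell=O(1/\lambda)$, and $\sigma=\Sigma\beta$ again gives $\Delta=O(\lambda^{-3})$.

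# 4 A Test Based on One Extra PLS Component

Under an exact envelope of dimension $\kappa$, the vectors $\sigma,\Sigma\sigma,\dots,\Sigma^\kappa\sigma$ are linearly dependent (Helland, 1990). The regularized estimators of CS are designed to cope with the singular matrix that this produces. We use the distance from singularity as a test statistic.

Let $\ell=\lfloor T/(4\kappa+4)\rfloor$. Choose $2\kappa+2$ blocks of $\ell$ consecutive dates, with gaps of $\ell$ dates between them. For block $k=0,\dots,2\kappa+1$, let $\hat\Sigma_k$ and $\hat\sigma_k$ be the averages of $X_tX_t'$ and $X_ty_{t+h}$. Form two PLS sequences that use a fresh block at each step:

$$g_0=\hat\sigma_0,\quad g_j=\hat\Sigma_jg_{j-1},\qquad \tilde g_0=\hat\sigma_{\kappa+1},\quad \tilde g_j=\hat\Sigma_{\kappa+1+j}\tilde g_{j-1},\qquad j=1,\dots,\kappa.$$

Define

$$\hat\Delta=\frac{\det\,(g_i'\tilde g_j)_{0\le i,j\le\kappa}}{\det\,(g_i'\tilde g_j)_{1\le i,j\le\kappa}}, \tag{5}$$

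with $\hat\Delta=0$ if the denominator vanishes. Its accuracy is governed by

$$r^*=\frac{\sqrt N}{T}\,(1+\tau^2)^\kappa,\qquad \tau^2=\frac{N}{\lambda^2T}. \tag{6}$$

**Theorem 2:** Let the data follow (1) and either (2) or (3). Suppose that Assumptions 2-1 and 2-2 hold and that $r^*=O(1)$. Then, uniformly over such processes,

$$\hat\Delta=\Delta+O_p\Big(r^*+\frac{\Delta}{\lambda}+\frac{\Delta}{\sqrt N}\Big).$$

Suppose also that $r/r^*\to\infty$ and $\lambda^3r\to\infty$. Then the test that rejects (3) when $\hat\Delta>r/2$ has size tending to zero. Its power tends to one uniformly over diffusion index models with $\Delta\ge r$.

**Remark 4.1:** The statistic uses no estimate of the factors, the loadings, or $\Omega$. The theorem allows $\lambda T/N\to0$, in which case the estimation error of $\hat\sigma_0$ can be far larger in norm than $\sigma$ itself.

# 5 A Lower Bound for All Tests

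Suppose now that the $T$ observations are independent draws from a Gaussian law. The minimax sum of error probabilities is

$$\mathcal R(r)=\inf_\psi\Big\{\sup_{P\in\mathcal E(M)}E_P\psi+\sup_{P\in\mathcal D(M):\,\Delta\ge r}E_P(1-\psi)\Big\}.$$

The infimum is over all tests $\psi$, which may use the values of $\kappa$, $\lambda$, $M$, and $r$. A test that ignores the data achieves the value one.

**Theorem 3:** There are positive constants $M_0$ and $c_1$, depending only on $\kappa$, with the following property. If $M\ge M_0$, $0<r\le c_1/\lambda$, and $r/r^*\to0$, then $\mathcal R(r)\to1$.

Theorems 2 and 3 identify $r^*$ as the detection boundary throughout the range $\lambda^{-3}\ll r\le c_1/\lambda$. By Theorem 1, this range runs from the order of discrepancy that an envelope regression can have to the largest order that a diffusion index model can have. The upper end gives our main conclusion.

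**Corollary 1:** Let $M\ge M_0$, fix $c\in(0,c_1]$, and put

$$T^*=\max\{T_1,T_2\},\qquad T_1=\lambda\sqrt N,\qquad T_2=\Big(\frac{N^{2\kappa+1}}{\lambda^{4\kappa-2}}\Big)^{\frac1{2\kappa+2}}.$$

Then $\mathcal R(c/\lambda)\to0$ if $T/T^*\to\infty$, and $\mathcal R(c/\lambda)\to1$ if $T/T^*\to0$.

The corollary follows because $\lambda r^*\asymp\max\{T_1/T,(T_2/T)^{\kappa+1}\}$.

**Remark 5.1:** (a) With pervasive factors, $T^*\asymp N^{3/2}$. For every $\kappa$, the two branches cross at $\lambda=N^{1/6}$, where $T^*=N^{2/3}$. Thus, when $T\ll N^{2/3}$, no diverging factor strength permits a test with nontrivial worst-case power. If $\lambda=N^{o(1)}$, then $T^*=N^{1-1/(2\kappa+2)+o(1)}$.

(b) The second branch has a simple informal explanation. An envelope regression has $\kappa$ factor strengths and $\kappa$ coefficients. By adjusting them, it can reproduce the $2\kappa$ moments $\sigma'\Sigma^l\sigma$, $0\le l<2\kappa$, of a nearby diffusion index model. When $\tau$ is large, each successive moment is harder to estimate by a factor $\tau$. The first informative moment therefore costs a factor $\tau^{2\kappa}$. Theorem 3 shows that no other feature of the data avoids this cost.

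(c) The null laws used in the proof satisfy the exact envelope restriction of Cook, Helland, and Su (2013), so the lower bound also holds for that smaller null hypothesis. The bound is a worst-case statement. A violation in a known direction may be detected sooner.

# 6 Conclusion

When all factors are relevant, the equivalence found by CS can be made exact in one direction only. A Gaussian approximate envelope regression is a diffusion index model in which the leading principal components capture all but $O(\lambda^{-3})$ of the predictable variation. Testing this restriction against violations of order $1/\lambda$ requires a sample of order $T^*$, and one additional PLS component suffices to reach that order. Our least favorable laws have dense loadings. We have not determined the boundary under sparsity restrictions or in the presence of irrelevant factors.

# Appendix A: Proof of Theorem 1

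We omit time subscripts. Let $\mu_1,\dots,\mu_\kappa$ be the leading eigenvalues of $\Sigma=\Gamma\Gamma'+\Omega$, and let $V$ contain their eigenvectors. With suitable ordering and signs, Weyl's inequality and the Davis–Kahan theorem give

$$\mu_g=\lambda d_g+O(1),\qquad \Gamma_1:=V\,\mathrm{diag}(\mu_g-1)^{1/2}=\Gamma+O(\lambda^{-1/2}). \tag{A.1}$$

The other eigenvalues lie in $[1/M,M]$. Put $A=\Gamma(\Gamma'\Gamma)^{-1}$, so that $\|A\|^2\le M/\lambda$ and

$$\Sigma A=\Gamma+\Omega A. \tag{A.2}$$

**Part (a).** For large $\lambda$, the error in (3) can be realized as $\varepsilon=\lambda^{-1/2}\varphi'z+\varepsilon^*$. Here $z\sim N(0,I_\kappa)$, $\varepsilon^*\sim N(0,\varsigma-|\varphi|^2/\lambda)$, and $X,z,\varepsilon^*$ are independent. Define

$$G=A'X+\lambda^{-1/2}z,\qquad u^*=X-E[X\mid G].$$

Then $y=\varphi'G+\varepsilon^*$, and $G,u^*,\varepsilon^*$ are independent. This is a diffusion index model with factor $G$. Its idiosyncratic variance satisfies

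$$\mathrm{Var}(u^*)=(\Sigma^{-1}+\lambda AA')^{-1}\succeq I/(2M),$$

$$\mathrm{Var}(u^*)\preceq\mathrm{Var}(X-\Gamma G)=(I-P_\Gamma)\Omega(I-P_\Gamma)+\Gamma\Gamma'/\lambda\preceq MI.$$

Also, $\mathrm{Var}(G)=I+O(1/\lambda)$, and $\mathrm{Cov}(X,G)=\Gamma+O(\lambda^{-1/2})$ by (A.2). Since the $d_g$ are separated, multiplying $G$ by a matrix $I+O(1/\lambda)$ restores the normalization of Assumption 2-1. All its bounds then hold with $2M$.

**Part (b).** By (A.2), $\Pi\Gamma=\Pi\Sigma A-\Pi\Omega A=O(\lambda^{-1/2})$. Hence $\Pi A=O(\lambda^{-3/2})$, and therefore $\Pi\Sigma A=O(\lambda^{-3/2})$. Under (3), $\Pi\sigma=\Pi\Sigma A\varphi$, which proves the first claim. Under (2),

$$\Pi\sigma=\Pi\Gamma\varphi=-\Pi\Omega\beta+O(\lambda^{-3/2}).$$

The projections $\Pi$ and $I-P_\Gamma$ have equal rank, so

$$\|\Pi-(I-P_\Gamma)\|=\|\Pi P_\Gamma\|=\|\Pi\Gamma A'\|=O(1/\lambda).$$

As $|\beta|=O(\lambda^{-1/2})$, the second claim follows.

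**Part (c).** Let $\beta^*=\Sigma^{-1}\sigma$. By (A.1), $|VV'\beta^*|\asymp\lambda^{-1/2}$, while $|\Pi\beta^*|\le M\sqrt\Delta$. There is therefore a rotation $O$ that takes $VV'\beta^*$ to a multiple of $\beta^*$ and satisfies $\|O-I\|\le C\sqrt{\lambda\Delta}$. Put $\Gamma^*=O\Gamma_1$, whose column space contains $\beta^*$. Then

$$\Sigma-\Gamma^*\Gamma^{*\prime}=VV'+\Pi\Sigma+O(\sqrt{\lambda^3\Delta}),$$

and the eigenvalues of this matrix lie in $[1/(2M),2M]$ when $c$ is small. Since $\Gamma'\Sigma^{-1}\Gamma=I+O(1/\lambda)$, we have

$$\varphi^*:=\Gamma^{*\prime}\beta^*=\varphi+O(1/\lambda),\qquad \mathrm{Var}(y-X'\beta^*)=\varsigma+O(1/\lambda).$$

Finally, $\beta^*=\Gamma^*(\Gamma^{*\prime}\Gamma^*)^{-1}\varphi^*$, $\Gamma^*=\Gamma+O(\lambda^{-1/2})$, and $\Gamma^{*\prime}\Gamma^*$ is diagonal. The law belongs to $\mathcal E(2M)$. $\square$

# Appendix B: Proof of Theorem 2

We use Davydov's (1968) inequality: $|\mathrm{Cov}(Z_1,Z_2)|\le C\alpha(m)^{1/2}\|Z_1\|_{L^4}\|Z_2\|_{L^4}$ when $Z_1$ depends on dates up to $t$ and $Z_2$ on dates from $t+m$ onward.

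**Step 1: one block.** The tail bounds and $\Omega\succeq I/M$ give $\|v'X_t\|_{L^8}\le C(v'\Sigma v)^{1/2}$ and $\|y_{t+h}\|_{L^8}\le C$. Summing covariances, we obtain for every fixed vector $v$

$$\mathrm{Var}(\hat\sigma_k)\preceq\frac CT\Sigma,\qquad \mathrm{Var}(\hat\Sigma_kv)\preceq\frac CT(v'\Sigma v)\Sigma. \tag{B.1}$$

**Step 2: independent blocks.** Replace $g_j$ and $\tilde g_j$ by $g_j/\lambda^j$ and $\tilde g_j/\lambda^j$, which leaves (5) unchanged. Suppose for now that the blocks are independent. Then $Eg_j=(\Sigma/\lambda)^j\sigma$. We claim that

$$\mathrm{Var}(g_j)\preceq C\epsilon_j\Sigma,\qquad \epsilon_j=(1+\tau^2)^j/T. \tag{B.2}$$

The case $j=0$ is (B.1). If the claim holds at $j$, then

$$E[g_j'\Sigma g_j]\le C\lambda^2+C\epsilon_j\mathrm{tr}(\Sigma^2)\le C\lambda^2+C\epsilon_j(\lambda^2+N).$$

Conditioning on $g_j$ and using (B.1),

$$\mathrm{Var}(g_{j+1})\preceq\frac{\Sigma\,\mathrm{Var}(g_j)\,\Sigma}{\lambda^2}+\frac{C\,E[g_j'\Sigma g_j]}{\lambda^2T}\Sigma\preceq C\epsilon_{j+1}\Sigma.$$

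This proves (B.2), and the same bound holds for $\tilde g_j$.

Let $R_{ij}=g_i'\Pi\tilde g_j$. We have $|E\Pi g_j|\le(M/\lambda)^j\sqrt\Delta$ and $\mathrm{Var}(\Pi g_j)\preceq C\epsilon_\kappa I$. Thus $ER_{00}=\Delta$, all other entries have mean $O(\Delta/\lambda)$, and

$$\mathrm{Var}(R_{ij})\le C(\epsilon_\kappa\Delta+N\epsilon_\kappa^2)\le C\big(\Delta^2/N+r^{*2}\big),$$

because $r^*=\sqrt N\epsilon_\kappa$. With $e_0=(1,0,\dots,0)'$, it follows that

$$R=\Delta e_0e_0'+O_p\big(r^*+\Delta/\lambda+\Delta/\sqrt N\big). \tag{B.3}$$

Let $Q=V'(g_0,\dots,g_\kappa)$, and define $\tilde Q$ likewise. In both models $\sigma=\Gamma\varphi+O(\lambda^{-1/2})$. Since $\epsilon_\kappa\to0$, (A.1) and (B.2) give

$$Q_{kj}/\sqrt\lambda=d_k^{\,j+1/2}\varphi_k+o_p(1), \tag{B.4}$$

and the same holds for $\tilde Q$.

**Step 3: dependent blocks.** Only the first two moments of the entries of $R$, $Q$, and $\tilde Q$ were used in (B.3) and (B.4). Each such moment is a sum of at most $N^C$ terms with bounded coefficients. Each term is the expectation of a product containing at most two entries from each block statistic. These entries have bounded moments of every fixed order.

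Applying Davydov's inequality between successive blocks, each moment differs from its value under independent blocks by at most $CN^C\alpha(\ell-h)^{1/2}$. The condition $r^*=O(1)$ implies $N\le CT^2$, so this difference is smaller than every negative power of $T$. As $r^*\ge1/T$, both (B.3) and (B.4) remain valid.

**Step 4: the ratio.** The matrix in the numerator of (5) is $H=Q'\tilde Q+R$. Let $\bullet$ denote the indices $1,\dots,\kappa$. By (B.4), the matrices $Q_\bullet/\sqrt\lambda$ and $\tilde Q_\bullet/\sqrt\lambda$ approach row-scaled Vandermonde matrices with bounded inverses. Since $R=O_p(1)$, we obtain $H_{\bullet\bullet}^{-1}=O_p(1/\lambda)$.

W.p.a.1 there are also vectors $x,\tilde x=O_p(1)$ with $x_0=\tilde x_0=1$ and $Qx=\tilde Q\tilde x=0$. Now $\hat\Delta$ is the Schur complement of $H_{\bullet\bullet}$ in $H$. It is unchanged when multiples of the other rows or columns are added to row or column zero. Because $x'H=x'R$ and $H\tilde x=R\tilde x$,

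$$\hat\Delta=x'R\tilde x-(x'R)_\bullet H_{\bullet\bullet}^{-1}(R\tilde x)_\bullet .$$

Substituting (B.3) proves the expansion. Under (3), Theorem 1(b) gives $\hat\Delta=O_p(\lambda^{-3}+r^*)=o_p(r)$. Under (2) with $\Delta\ge r$, we have $\hat\Delta/\Delta\to1$ in probability. $\square$

# Appendix C: Proof of Theorem 3

All constants in this appendix depend only on $\kappa$. We use the Kullback–Leibler bound

$$\mathrm{KL}\big(N(\mu,vI_n)\,\|\,N(\mu,\tilde vI_n)\big)=\frac n2\Big(\frac v{\tilde v}-1-\ln\frac v{\tilde v}\Big)\le\frac n2(v-\tilde v)^2,\qquad v,\tilde v\ge1. \tag{C.1}$$

## C.1 The two priors

Consider the equations

$$\sum_{k=1}^\kappa p_k=\kappa-\theta,\qquad \sum_{k=1}^\kappa p_kz_k^{\,l}=\sum_{k=1}^\kappa k^l,\quad l=1,\dots,2\kappa-1. \tag{C.2}$$

At $\theta=0$ they are solved by $p_k=1$ and $z_k=k$. The Jacobian there is nonsingular, since a polynomial of degree below $2\kappa$ with $\kappa$ double roots is zero. Hence there is a smooth solution $(p(\theta),z(\theta))$ on an interval $[0,\theta_0]$, with $p_k\ge1/2$ and $1/2\le z_k\le\kappa+1$.

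Put $b=\sqrt{\lambda/N}$, $B_0=b\,\mathrm{diag}(z)^{1/2}$, and $a=(\sqrt{p_k/z_k})_{k\le\kappa}$. Given an $N\times\kappa$ matrix $U$ and a vector $\delta$, generate

$$f_t=a\,y_{t+h}+\tilde f_t,\qquad X_t=UB_0f_t+\delta\,y_{t+h}+e_t, \tag{C.3}$$

where all $y_{t+h}$, $\tilde f_t$, and $e_t$ are independent standard Gaussian variables or vectors. Draw $\delta\sim N(0,\theta b^2I_N)$ independently of $U$.

Let $\tau_0\ge1$ be the constant of Lemma C-3 below. By passing to subsequences, it suffices to treat two cases.

- **Case I** ($\tau<\tau_0$). Freeze $(p,z)$ at its value for $\theta=0$. Take a fixed $U$ with $U'U=NI$ and entries bounded by $\sqrt2$, such as $\kappa$ columns of the discrete cosine basis.
- **Case II** ($\tau\ge\tau_0$). Use $(p(\theta),z(\theta))$, and let $U$ have independent standard Gaussian entries.

The null prior has $\theta=0$. The alternative prior has $\theta=\eta$, where

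$$\eta=\frac{2r}{\varsigma_0^2\lambda}\to0,\qquad \varsigma_0=\Big(1+\sum_{k\le\kappa}1/k\Big)^{-1}.$$

**Lemma C-1:** For suitable $M_0$ and $c_1$, and $r\le c_1/\lambda$, the following hold w.p.a.1. Under the null prior, the law (C.3) belongs to $\mathcal E(M_0)$. Under the alternative prior, it belongs to $\mathcal D(M_0)$ and has $\Delta\ge r$.

**Proof:** Standardize and rotate $f_t$ to write $UB_0f_t=\Gamma_0F_t$, with $\mathrm{Var}(F_t)=I$ and $\Gamma_0'\Gamma_0=\lambda\,\mathrm{diag}(d)$. Regression on $F_t$ gives $y_{t+h}=\varphi'F_t+\varepsilon_{t+h}$, with $\varsigma=(1+|a|^2)^{-1}\to\varsigma_0$.

Since $U'U/N\to I$ in probability, the $d_g$ converge to the eigenvalues of

$$J=\mathrm{diag}(1,\dots,\kappa)+\mathbf 1\mathbf 1'.$$

The numbers $d_g\varphi_g^2$ converge to the squared coordinates of $\mathbf 1$ in an eigenbasis of $J$. An eigenvector of $J$ orthogonal to $\mathbf 1$ would be an eigenvector of the diagonal matrix, which is impossible. So the eigenvalues are simple and these coordinates are nonzero. The rows of $\Gamma_0$ are bounded w.p.a.1; in Case II this follows from $\lambda\le\sqrt N$.

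When $\theta=0$, we therefore have a diffusion index model with $\Omega=I$ and $\Delta=0$. Theorem 1(c) proves the first claim.

When $\theta=\eta$, we have $|\delta|^2=\eta\lambda(1+o_p(1))$. With $\tilde\Gamma=\Gamma_0+\delta\varphi'$,

$$\Sigma=\tilde\Gamma\tilde\Gamma'+I+\varsigma\delta\delta',\qquad \sigma=\tilde\Gamma\varphi+\varsigma\delta.$$

Put $\Gamma=\tilde\Gamma+\varsigma\delta\varphi'/|\varphi|^2$ and $\Omega=\Sigma-\Gamma\Gamma'$. Then $\sigma=\Gamma\varphi$. Moreover, $\|\Omega-I\|\le C\sqrt{\lambda r}\le1/2$ w.p.a.1 if $c_1$ is small. Hence (C.3) has the same law as the diffusion index model with parameters $(\Gamma,\Omega,\varphi,\varsigma)$. Since $\Gamma-\Gamma_0=o_p(1)$, Assumption 2-1 holds after a rotation that tends to the identity.

It remains to evaluate $\Delta$. Weyl's inequality gives $\|\Pi(\Sigma-I)\|\le|\delta|^2$. Thus $\|\Pi\tilde\Gamma\tilde\Gamma'\|\le2|\delta|^2$ and $\|\Pi\tilde\Gamma\|\le C|\delta|^2/\sqrt\lambda$. In particular, $\Pi-(I-P_{\tilde\Gamma})=o_p(1)$. As $\delta$ is isotropic and independent of $\Gamma_0$, we also have $|P_{\tilde\Gamma}\delta|=o_p(|\delta|)$. Therefore

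$$\Delta=\varsigma^2|\delta|^2(1+o_p(1))=2r(1+o_p(1)).\qquad\square$$

Let $\mathbb P_\theta$ be the law of the sample after averaging over the prior. By Lemma C-1,

$$\mathcal R(r)\ge1-\mathrm{TV}(\mathbb P_0,\mathbb P_\eta)-o(1), \tag{C.4}$$

where TV denotes total variation distance. The next two lemmas concern Case II, in which $N\ge T$.

## C.2 An exact recursion for the data

Let $y\in\mathbb R^T$ collect the targets, and let $\mathbf X$ be the $T\times N$ predictor matrix. For each nonzero vector $x$, choose measurably an orthogonal matrix $O(x)$ that maps $x$ to $(|x|,0,\dots,0)'$.

Put $Z_0=O(y)\mathbf X$. Let $x_j'$ be the first row of $Z_j$, let $Z_j^-$ consist of the other rows, and set

$$Z_{j+1}=O(x_j)(Z_j^-)'.$$

This produces $x_0,\dots,x_{2T-2}$, of lengths $n_{2i}=N-i$ and $n_{2i+1}=T-i-1$. The sample can be recovered from $y$ and these vectors by a map that does not involve $\theta$. Write $\rho_j=|x_j|$.

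**Lemma C-2:** In Case II, the law of $(y,x_0,x_1,\dots)$ under $\mathbb P_\theta$ can be generated as follows. Draw $y\sim N(0,I_T)$ and independent $\xi_j\sim N(0,I_\kappa)$. Put $w_0=B_0(|y|a+\xi_0)$, $\nu_0=1+\theta b^2|y|^2$, and $\nu_j=1$ for $j\ge1$. Successively, let

$$\begin{aligned}
v_j&=\nu_j+|w_j|^2, & x_j&\sim N(0,v_jI_{n_j}),\\
D_j&=(I-w_jw_j'/v_j)^{1/2}, & B_{j+1}&=D_jB_j',\\
w_{j+1}&=(\rho_j/v_j)B_jw_j+B_{j+1}'\xi_{j+1}.
\end{aligned} \tag{C.5}$$

**Proof:** We show by induction that, given $y,\xi_0,\dots,\xi_j,x_0,\dots,x_{j-1}$,

$$x_j=Sw_j+\sqrt{\nu_j}\,e,\qquad Z_j^-=LB_jS'+E, \tag{C.6}$$

where $S,L,e,E$ are independent arrays of standard Gaussian variables.

For $j=0$, take $S=U$. The rotation $O(y)$ confines every term involving $y$ to the first row. The term $|y|\delta$ raises the noise variance of that row to $\nu_0$. This gives (C.6).

Under (C.6), $x_j\sim N(0,v_jI)$. Gaussian conditioning gives $S=x_jw_j'/v_j+\tilde SD_j$, where $\tilde S$ is standard Gaussian and independent of $x_j,L,E$. Hence

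$$Z_{j+1}=\Big[\frac{\rho_j}{v_j}(1,0,\dots,0)'\,w_j'B_j'+O(x_j)\tilde S\,B_{j+1}\Big]L'+O(x_j)E'.$$

Let $\xi_{j+1}'$ be the first row of $O(x_j)\tilde S$. It is standard Gaussian and independent of the past. The display has the form (C.6) at step $j+1$. The old $L$ plays the role of $S$, and the remaining rows of $O(x_j)\tilde S$ play the role of $L$. Since each $\xi_j$ is independent of all earlier variables, all the $\xi_j$ may be drawn in advance. $\square$

For fixed $y$, $(\xi_j)$, and $(\rho_j)$, the recursion (C.5) defines deterministic functions $v_j(\theta)$. Put $\bar\rho_j=\rho_j/\sqrt N$ for even $j$ and $\bar\rho_j=\rho_j/\sqrt T$ for odd $j$. Define the event

$$\mathcal A=\Big\{|y|\le2\sqrt T,\ \ \sum_j|\xi_j|^4\le3\kappa(\kappa+2)T\Big\}.$$

Its probability tends to one by the law of large numbers.

**Lemma C-3:** There are constants $\tau_0$ and $C$ with the following property. Suppose that $\tau\ge\tau_0$, that $\mathcal A$ holds, and that all $\bar\rho_j\le2$. Then $1\le v_j(\theta)\le2$ for all $j$ and all $\theta\in[0,\eta]$, and

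$$\sum_jn_j\{v_j(\eta)-v_j(0)\}^2\le C\,\frac{r^2T^2}{N}\Big\{\tau^{-4\kappa}+\frac1T\Big(1+\sum_{i<2\kappa}|\xi_i|^2\Big)\Big\}.$$

**Proof:** *Step 1: rescaling.* For even $j$, put $s_j=b\sqrt T$ and $\pi_j=1$. For odd $j$, put $s_j=\pi_j=1/\tau=b^2\sqrt{NT}$. Then

$$s_j\le1/\tau,\qquad n_js_j^4\le\lambda^2T^2/N. \tag{C.7}$$

Let $\bar w_j=w_j/s_j$, $\bar B_j=B_j/b$, $\bar y=|y|/\sqrt T$, and $\zeta_j=b\xi_j/s_j$. The recursion becomes

$$\begin{gathered}
v_j=\nu_j+s_j^2|\bar w_j|^2,\qquad \bar B_{j+1}=(I+s_j^2\bar w_j\bar w_j'/\nu_j)^{-1/2}\bar B_j',\\
\bar w_{j+1}=\pi_j\bar\rho_j\bar B_j\bar w_j/v_j+\bar B_{j+1}'\zeta_{j+1}.
\end{gathered} \tag{C.8}$$

It starts from $\bar B_0=\mathrm{diag}(z)^{1/2}$, $\bar w_0=\bar B_0(\bar ya+\zeta_0)$, and $\nu_0=1+\theta s_0^2\bar y^2$. We have $|\zeta_j|\le|\xi_j|/\sqrt T$. On $\mathcal A$, this gives $\sum_j|\zeta_j|^2\le C$ and $\sum_j|\zeta_j|^4\le C/T$.

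*Step 2: the first $2\kappa$ variances.* Suppose first that all $\xi_j=0$. Let $W_j=B_j'B_j$ and $q_{j,l}=w_j'W_j^{\,l}w_j$. From (C.5),

$$q_{j+1,l}=(\rho_j/v_j)^2\,w_j'\big[W_j(I-w_jw_j'/v_j)\big]^lW_jw_j.$$

Expanding the product shows that this is a function of $\rho_j$, $v_j$, and $q_{j,1},\dots,q_{j,l+1}$. Also, $v_j=1+q_{j,0}$ for $j\ge1$. By induction, $v_j$ depends on $\theta$ only through $v_0,q_{0,1},\dots,q_{0,j}$. But

$$v_0=1+b^2|y|^2\Big(\theta+\sum_kp_k\Big),\qquad q_{0,l}=b^{2l+2}|y|^2\sum_kp_kz_k^{\,l}.$$

By (C.2), $v_j$ is therefore constant in $\theta$ for every $j<2\kappa$.

Now restore the $\xi_j$. For $j<2\kappa$, (C.8) expresses $(v_j-1)/s_j^2$ as a fixed smooth function of

$$(\theta,\ \zeta_0,\dots,\zeta_j,\ \bar y,\ \bar\rho_0,\dots,\bar\rho_{j-1},\ s_0,\ 1/\tau).$$

These arguments lie in a fixed compact product of intervals and balls. The derivative of this function in $\theta$ vanishes when all $\zeta_i=0$. Applying the mean value theorem in $\zeta$,

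$$|\partial_\theta v_j|\le Cs_j^2\sum_{i\le j}|\zeta_i|,\qquad j<2\kappa. \tag{C.9}$$

*Step 3: a majorant.* Let $K_0=\sqrt{\kappa+1}$, so that $\|\bar B_j\|\le K_0$ for all $j$. Define

$$m_0=1,\qquad m_{j+1}=4K_0\pi_jm_j+|\zeta_{j+1}|.$$

By (C.8), $|\bar w_j|\le K_1m_j$ for a constant $K_1\ge K_0$. A product of $l$ consecutive coefficients $4K_0\pi_j$ is at most $4K_0(16K_0^2/\tau)^{\lfloor l/2\rfloor}$. For $\tau\ge32K_0^2$, Young's convolution inequality gives

$$\sum_jm_j^2\le C,\qquad \sum_{j\ge2\kappa}m_j^4\le C(\tau^{-4\kappa}+1/T), \tag{C.10}$$

with $C$ independent of $\tau$. In particular, $v_j\le1+C/\tau^2\le2$ when $\tau_0$ is large.

*Step 4: the remaining variances.* A dot denotes $\partial_\theta$, with $y$, $(\xi_j)$, and $(\rho_j)$ held fixed. By smoothness on the compact set of Step 2, $\|\dot{\bar B}_1\|$ and $|\dot{\bar w}_1|$ are bounded by a constant $K_2$.

The map $w\mapsto w/(1+s^2|w|^2)$ is 1-Lipschitz. The derivative of $(I+ww')^{-1/2}$ has norm at most $|w||\dot w|$. Hence, for $j\ge1$,

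$$\begin{aligned}
\|\dot{\bar B}_{j+1}\|&\le\|\dot{\bar B}_j\|+K_0\tau^{-2}|\bar w_j||\dot{\bar w}_j|,\\
|\dot{\bar w}_{j+1}|&\le2K_0\pi_j|\dot{\bar w}_j|+2\pi_j\|\dot{\bar B}_j\||\bar w_j|+\|\dot{\bar B}_{j+1}\||\zeta_{j+1}|.
\end{aligned}$$

Put $K_3=2K_1K_2$. We claim that $|\dot{\bar w}_j|\le K_3m_j$ for all $j\ge1$. This holds at $j=1$ because $m_1\ge1$. If it holds through $j$, the first inequality and (C.10) give, for $1\le i\le j+1$,

$$\|\dot{\bar B}_i\|\le K_2+K_0K_1K_3\tau^{-2}\sum_lm_l^2\le2K_2,$$

provided that $\tau_0$ is large. The second inequality then gives

$$|\dot{\bar w}_{j+1}|\le(2K_0K_3+4K_1K_2)\pi_jm_j+2K_2|\zeta_{j+1}|\le K_3m_{j+1}.$$

This proves the claim, and so

$$|\partial_\theta v_j|\le Cs_j^2m_j^2,\qquad j\ge1. \tag{C.11}$$

Integrate (C.9) over $[0,\eta]$ for $j<2\kappa$, and integrate (C.11) for $j\ge2\kappa$. Square, multiply by $n_j$, and sum using (C.7) and (C.10). Since $\eta\lambda\le Cr$, the lemma follows. $\square$

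## C.3 Completion of the proof

**Case I.** Condition on $y$ and all $f_t$, whose joint law does not depend on $\theta$. The two laws of $O(y)\mathbf X$ then differ only in the noise variance of the first row. That variance is $1$ under the null and $1+\eta b^2|y|^2$ under the alternative. By (C.1),

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\eta)\le\frac N2\eta^2b^4E|y|^4\le C\frac{r^2T^2}N\le C(1+\tau_0^2)^{2\kappa}(r/r^*)^2\to0.$$

Pinsker's inequality gives $\mathrm{TV}(\mathbb P_0,\mathbb P_\eta)\to0$.

**Case II.** Adjoin the $\xi_j$ of Lemma C-2 to the observations, which cannot decrease the total variation distance. The law of $y$ and $(\xi_j)$ is the same under both priors. Condition on a value in $\mathcal A$, and stop the sequence $x_0,x_1,\dots$ after the first index at which $\bar\rho_j>2$.

Each $v_j$ depends only on the earlier $\rho_i$. Lemma C-3 therefore applies to every step up to and including the stopping index. Since $v_j\le2$ and $P(\chi^2_n>2n)\le e^{-n/8}$, the probability of stopping is at most $2Te^{-T/8}$ under either prior.

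By the chain rule and (C.1), the Kullback–Leibler divergence between the stopped sequences is at most half the bound in Lemma C-3. Apply Pinsker's inequality and average over $y$ and $(\xi_j)$. This yields

$$\mathrm{TV}(\mathbb P_0,\mathbb P_\eta)\le C\frac{rT}{\sqrt N}\tau^{-2\kappa}+Cr\sqrt{\frac TN}+4Te^{-T/8}+P(\mathcal A^c).$$

The first term is at most $Cr/r^*$, because $\tau\ge1$. The second tends to zero because $r\le c_1/\lambda$ and $T\le N$. The last two also tend to zero.

In both cases, (C.4) gives $\mathcal R(r)\to1$. $\square$
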